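\documentclass[11pt,tbtags]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\def\P{{\mathbb P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Joint convexity in multi-dimensional sequential testing and detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ekstr\"om and Wang showed that the cost function in multi-dimensional Bayesian testing and detection problems for Brownian motion is concave in each variable separately. We strengthen this to a joint convexity property, valid in every dimension. It holds in the log-odds for symmetric testing problems, where no stronger choice of scale is possible, and in the squared odds for detection problems with weak signals. In particular, the optimal simultaneous test of $n$ drifts has convex acceptance regions in the space of observations. We also extend unilateral concavity to correlated noise, under a necessary and sufficient condition on the covariance matrix.
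\end{abstract}

\maketitle

\section{Introduction}

Consider an observer who sees a Brownian motion whose drift switches from $0$ to $\mu$ at an unknown time. If the switch takes place either at once or never, the observer faces a problem of sequential testing. If it takes place at an exponential time, the problem is one of quickest detection. Shiryaev \cite{S} solved both by reducing them to a stopping problem
\begin{equation}\label{intro}
V(\pi)=\inf_\tau\E_\pi\left[g(\Pi_\tau)+\int_0^\tau h(\Pi_t)\,dt\right],
\end{equation}
where $\Pi_t$ is the posterior probability that the switch has occurred and $\Pi_0=\pi$.

Ekstr\"om and Wang \cite{EW} study \eqref{intro} for $n$ independent observation processes, so that $\pi\in[0,1]^n$. Their main result, \cite[Theorem 3.4]{EW}, states that if $g$ and $h$ are \emph{unilaterally concave}, i.e.\ concave in each variable separately, then so is $V$. From this they deduce monotonicity of stopping boundaries. The theorem compares only priors that differ in one coordinate, and it gives no information on whether the stopping regions are convex.

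It is classical that a Bayes risk is concave, and acceptance regions are convex, on the simplex of all priors; see \cite{ABG} and \cite{WW}. This settles the matter when the simplex is the natural state space, as in \cite{CF} and \cite{EPZ}. For $n$ independent coordinates, however, the simplex has dimension $2^n-1$, and the posterior lives on a curved $n$-dimensional surface inside it. Concavity on the simplex gives unilateral concavity on this surface, but not joint concavity. For a related use of a higher-dimensional embedding, see \cite{BP}. More recent work concerns hypoellipticity of the posterior process \cite{BW} and asymptotically optimal rules for multiple testing \cite{LiuS}, and correlated noise is treated in a minimax setting in \cite{ZRH}. We know of no result on joint convexity of the exactly optimal regions for independent coordinates.

In this article we improve the theorem of \cite{EW} in two ways.

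{\bf Joint convexity.} Our main result, Theorem~\ref{main}, contains \cite[Theorem 3.4]{EW} and adds a conclusion in all directions. In the testing case it reads as follows. Let $h$ be constant, and let $g$ be unilaterally concave and invariant under each reflection $\pi_i\mapsto1-\pi_i$. If, for some $a_1,\dots,a_n\geq0$, the function $\sum_i a_i\pi_i-g$ is jointly convex in the log-odds $\log(\pi_i/(1-\pi_i))$ on $(0,1/2]^n$, then so is
\[\sum_{i=1}^n a_i\pi_i-V.\]
The constants $a_i$ are unchanged, whatever the dimension, the drifts and the cost. The hypothesis holds in all three testing problems of \cite{EW}. It follows that the optimal test of all $n$ drifts has convex acceptance regions in the space of observations. The theorem also covers detection coordinates whose disorder rate is at least the squared drift, with the log-odds replaced by the squared odds. We show that the symmetry cannot be omitted, and that the log-odds cannot be replaced by a scale giving a stronger conclusion.

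{\bf Correlated noise.} In Theorem~\ref{corr} we allow the noise to have any non-singular covariance matrix. We determine exactly when $V$ is unilaterally concave for all penalties that are concave in positive directions within given blocks of coordinates. For blocks of size one, this shows that the theorem of \cite{EW} fails under every non-zero correlation.

Preservation of convexity by one-dimensional diffusions is well understood; see \cite{EJS}, \cite{H}, \cite{JP} and, for quantitative versions, \cite{BLU}. In several dimensions it is exceptional, see \cite{EJT} and \cite{JT}, and indeed joint concavity in $\pi$ is not preserved in \eqref{intro}. The change of scale alone does not remove the difficulty, since the drift of the log-odds is convex on one half-line and concave on the other. (Such S-shaped functions are familiar from the GHS inequality, compare \cite{EMN}.) We couple three copies of one coordinate, a device used in a different form by Hobson \cite{H}. The new step is to merge the two outer copies when their mean reaches the point of inflection, which is allowed by symmetry and unilateral concavity. The passage to optimal stopping through discrete exercise times is standard, compare \cite{E}.

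Section~\ref{2} describes the model. Section~\ref{3} contains the general theorems and the results on sharpness. They are applied to testing problems in Section~\ref{4} and to a detection problem in Section~\ref{5}.

\section{The set-up}
\label{2}

Let $\theta_1,\dots,\theta_n$ be independent random times in $[0,\infty]$ with
\[\P_\pi(\theta_i=0)=\pi_i,\qquad \P_\pi(\theta_i>t)=(1-\pi_i)e^{-\lambda_it},\]
where $\lambda_i\geq0$, and put $Y^i_t=1_{\{\theta_i\leq t\}}$. The observations are
\[X^i_t=\mu_i\int_0^tY^i_s\,ds+W^i_t,\qquad i=1,\dots,n.\]
Here $\mu_i>0$, and $W$ is a Brownian motion independent of $\theta$ with positive definite covariance matrix $\Sigma$. The model of \cite{EW} is the case $\Sigma=I$. With $\Pi^i_t=\P_\pi(Y^i_t=1\,\vert\,\F^X_t)$, define
\[J(\pi,\tau)=\E_\pi\left[g(\Pi_\tau)+\int_0^\tau h(\Pi_t)\,dt\right],\qquad V(\pi)=\inf_\tau J(\pi,\tau),\]
where $\tau$ ranges over bounded $\F^X$-stopping times. The stopping region is $\D=\{V=g\}$.

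\begin{assumption}\label{ass}
The functions $g,h:[0,1]^n\to\R$ are continuous, and $V$ is bounded below.
\end{assumption}

If $h\geq0$, then the lower bound is automatic, and allowing all finite stopping times does not change $V$. Thus Assumption~\ref{ass} holds in the setting of \cite{EW}. We return below to the following examples from that paper, in which $\Sigma=I$ and $c>0$. In the first three, $\lambda_i=0$ for all $i$ and $h=c$.

\begin{itemize}
\item[(ST1)] All drifts are to be determined, and an error in coordinate $i$ costs $a_i>0$. Then $g(\pi)=\sum_ia_i(\pi_i\wedge(1-\pi_i))$. (In \cite{EW}, $a_i=1$.)
\item[(ST2)] One drift, chosen by the observer, is to be determined. Then $g(\pi)=\min_i(\pi_i\wedge(1-\pi_i))$.
\item[(ST3)] Two drifts are to be determined, possibly at different times. Then $g(\pi)=\min_{i=1,2}\{\pi_i\wedge(1-\pi_i)+u(\pi_{3-i})\}$, where $u$ is the cost function of a one-dimensional testing problem. The function $u$ is concave, symmetric about $1/2$ and $1$-Lipschitz.
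\item[(QD1)] All $\lambda_i$ are positive, and $\min_i\theta_i$ is to be detected. Then $g(\pi)=\prod_i(1-\pi_i)$ and $h=c(1-g)$.
\end{itemize}

Let $\xi_t$ be the conditional law of $Y_t$ on $\{0,1\}^n$ given $\F^X_t$. By the Wonham equation \cite[Chapter 9]{LS}, $\xi$ is a diffusion on a simplex with polynomial coefficients, and we denote its generator by $\A$. The process $\Pi$ is a linear function of $\xi$, and the same equation shows that
\begin{equation}\label{filter}
\Pi^i\text{ has drift }\lambda_i(1-\Pi^i_t),\qquad d\langle\Pi^i,\Pi^j\rangle_t=(\Gamma_tK\Gamma_t)_{ij}\,dt.
\end{equation}
Here $\Gamma_t$ is the conditional covariance matrix of $Y_t$, and
\[K_{ij}=\mu_i\mu_j(\Sigma^{-1})_{ij}.\]
If $\Sigma=I$, then the coordinates of $\Pi$ are independent diffusions, with
\[d\Pi^i_t=\lambda_i(1-\Pi^i_t)\,dt+\mu_i\Pi^i_t(1-\Pi^i_t)\,dB^i_t\]
for a standard $\F^X$-Brownian motion $B$.

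\subsection{Two one-dimensional scales}

Let $\Sigma=I$, fix a coordinate and drop its index. The two equations below follow from It\^o's formula.

\subsubsection{The log-odds}
Let $\lambda=0$ and $p(x)=e^x/(1+e^x)$. Then $U=p^{-1}(\Pi)$ satisfies
\begin{equation}\label{U}
dU_t=\mu^2\big(p(U_t)-\tfrac12\big)\,dt+\mu\,dB_t.
\end{equation}
The drift is odd, solutions driven by the same $B$ remain ordered, and $p(U)$ is a martingale. Since $p'$ is even and decreasing on $[0,\infty)$, differentiation shows that
\begin{equation}\label{spread}
d\mapsto p(m-d)+p(m+d)\quad\text{is non-decreasing on $[0,\infty)$ if $m\leq0$.}
\end{equation}

\subsubsection{The squared odds}
The process $\Psi=(\Pi/(1-\Pi))^2$ satisfies
\begin{equation}\label{Psi}
d\Psi_t=b(\Psi_t)\,dt+2\mu\Psi_t\,dB_t,
\end{equation}
where
\[b(z)=2(\lambda-\mu^2)\sqrt z+(2\lambda+3\mu^2)z+\frac{2\mu^2\sqrt z}{1+\sqrt z}.\]
If started in $(0,\infty)$, it remains there. The function $b$ is concave if $\lambda\geq\mu^2$.

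\section{Convexity properties of the cost function}
\label{3}

We begin with unilateral concavity, since it is needed in the proof of joint convexity. Questions of sharpness are treated last.

\subsection{Unilateral concavity}

Let $\B$ be a partition of $\{1,\dots,n\}$ into blocks. We call a function \emph{$\B$-concave} if it is concave along every line whose direction has non-negative entries and is supported by a single block. If all blocks are singletons, this is unilateral concavity. For any partition, $-\pi_1\pi_2$ is $\B$-concave, although it is not concave. Consider the condition
\begin{equation}\label{M}
K_{ij}\leq0\ \text{ for all $i\neq j$, with equality if $i$ and $j$ lie in different blocks.}
\end{equation}
For $n=2$ and a single block, it says that the noise is non-negatively correlated.

\begin{proposition}\label{fixed}
If \eqref{M} holds and $g$ and $h$ are $\B$-concave, then $J(\cdot,\tau)$ is unilaterally concave for every bounded stopping time $\tau$.
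\end{proposition}

\begin{proof}
As in \cite{EW}, we change to a measure $\tilde\P$ under which $X$ has no drift. Put $\Xi=\Sigma^{-1}X$. Given $\theta$, the law of $X$ on $\F^X_t$ has $\tilde\P$-density
\[L_t(\theta)=\exp\Bigg\{\sum_i\mu_i(\Xi^i_t-\Xi^i_{t\wedge\theta_i})-\frac12\sum_{i,j}K_{ij}\int_0^t1_{\{\theta_i\leq s\}}1_{\{\theta_j\leq s\}}\,ds\Bigg\}.\]
Let $\nu_\pi$ be the law of $\theta$ and $Z_t=\int L_t\,d\nu_\pi$. Bayes' formula gives $Z_t\Pi^j_t=\int1_{\{\theta_j\leq t\}}L_t\,d\nu_\pi$ and
\[J(\pi,\tau)=\tilde\E\left[Z_\tau g(\Pi_\tau)+\int_0^\tau Z_th(\Pi_t)\,dt\right].\]
It therefore suffices to show that $Z_tf(\Pi_t)$ is concave in $\pi_i$ for each $t$, each path of $X$ and each $\B$-concave $f$.

Fix the other coordinates of $\pi$, and let $A^0$ and $A^1$ be the values of $\Pi_t$ for $\pi_i=0$ and $\pi_i=1$. The pair $(Z_t,Z_t\Pi_t)$ is affine in $\pi_i$, and $\Pi_t$ lies on the segment $[A^0,A^1]$. If $f$ is concave on this segment, then $(u,v)\mapsto uf(v/u)$ is concave on the convex cone $\{u>0,\ v/u\in[A^0,A^1]\}$, and we are done. It remains to check that $A^1-A^0$ is non-negative and supported by the block of $i$.

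By \eqref{M}, $L_t$ is a product over the blocks, which gives the claim about the support. Moreover, $\log L_t$ is supermodular in $\theta$, because each function $1_{\{\theta_j\leq s\}}1_{\{\theta_k\leq s\}}$ is supermodular. The FKG inequality (\cite{FKG}, \cite{KR}) states that bounded non-increasing functions are non-negatively correlated under a probability measure that has a log-supermodular density with respect to a product measure. Apply it to $L_t\,d\nu_\pi/Z_t$ with $\pi_i=1/2$, and to the indicators of $\{\theta_i=0\}$ and $\{\theta_j\leq t\}$. The conditional probabilities of the second event, given the first event and given its complement, are $A^1_j$ and $A^0_j$. Hence $A^1_j\geq A^0_j$.
\end{proof}

\begin{theorem}\label{corr}
Fix $\B$ and the parameters $\lambda_i$, $\mu_i$ and $\Sigma$. The cost function $V$ is unilaterally concave for all $\B$-concave $g$ and $h$ if and only if \eqref{M} holds. If \eqref{M} fails, there is a counterexample in which $g$ is non-negative and Lipschitz and $h$ is a positive constant.
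\end{theorem}

Sufficiency follows from Proposition~\ref{fixed} by taking the infimum over $\tau$. Necessity is proved in Section~\ref{sharp}.

\subsection{Joint convexity}

In this subsection $\Sigma=I$. Fix two sets of indices
\[S\subseteq\{i:\lambda_i=0\},\qquad R\subseteq\{i:\lambda_i\geq\mu_i^2\},\]
and introduce the coordinates
\[z_i=\log\frac{\pi_i}{1-\pi_i}\quad(i\in S),\qquad z_i=\left(\frac{\pi_i}{1-\pi_i}\right)^2\quad(i\in R).\]
For $a\in[0,\infty)^S$, let $\ell_a(\pi)=\sum_{i\in S}a_i\pi_i$. Denote by $\K_a$ the class of bounded functions $f$ on $[0,1]^n$ such that
\begin{itemize}
\item[(i)] $f$ is unilaterally concave;
\item[(ii)] $f$ is invariant under $\pi_i\mapsto1-\pi_i$ for each $i\in S$;
\item[(iii)] $\ell_a-f$ is jointly convex in $(z_i)_{i\in S\cup R}$ on $(-\infty,0]^S\times(0,\infty)^R$, for any fixed values of the remaining coordinates.
\end{itemize}

\begin{theorem}\label{main}
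If $g\in\K_a$ and $h\in\K_0$, then $V\in\K_a$.
\end{theorem}

\begin{remark}
The case $S=R=\emptyset$ is \cite[Theorem 3.4]{EW}. Constants belong to $\K_0$. If $S=\{1,\dots,n\}$ and $f$ is smooth, then (iii) is the matrix inequality
\[D^2f\leq\operatorname{diag}\left(\frac{(1-2\pi_i)(a_i-f_{\pi_i})}{\pi_i(1-\pi_i)}\right)\quad\text{on }(0,1/2)^n.\]
\end{remark}

The proof treats one coordinate at a time, with the other coordinates as a parameter $y$ in a convex set $\mathcal O$. The point is that convexity is preserved jointly with this parameter.

\begin{lemma}\label{key}
Let $a\geq0$, and let $F$ be a continuous and bounded function on $\R\times\mathcal O$. Assume that $F(x,y)$ is even in $x$ and convex as a function of $p(x)$. Put $w(x,y)=ap(x)+F(x,y)$ and
\[w_t(x,y)=\E[w(U^x_t,y)],\]
where $U^x$ solves \eqref{U} with $U^x_0=x$. If $w$ is jointly convex on $(-\infty,0]\times\mathcal O$, then so is $w_t$.
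\end{lemma}

\begin{proof}
Since $p(U)$ is a martingale, $w_s=ap+F_s$, where $F_s(x,y)=\E[F(U^x_s,y)]$. The function $F_s$ is even in $x$, and it is convex in $p(x)$ by Proposition~\ref{fixed} with $n=1$. Hence $F_s$ is non-decreasing in $\vert x\vert$. We record three facts, valid for all $s\geq0$.

First, $w_s$ is non-decreasing in $x\in\R$. Indeed, $w$ is non-decreasing on $(-\infty,0]$ because it is bounded and convex there, and on $[0,\infty)$ because $p$ and $F$ are. The property passes to $w_s$ since solutions of \eqref{U} remain ordered.

Second, $w_s(x,\cdot)$ is convex for each $x\in\R$. For $s=0$ this holds because $w(x,\cdot)$ and $w(-x,\cdot)$ differ by a constant, and the general case follows by taking expectations.

Third, if $x''\geq0$ and $x'+x''\leq0$, then
\begin{equation}\label{fold}
w_s(x',y')+w_s(x'',y'')\geq w_s(x'+x'',y')+w_s(0,y'').
\end{equation}
To see this, note that $x'\leq x'+x''\leq0\leq x''$. Thus $F_s(x',y')\geq F_s(x'+x'',y')$ and $F_s(x'',y'')\geq F_s(0,y'')$, while \eqref{spread} gives $p(x')+p(x'')\geq p(x'+x'')+p(0)$.

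Now take $x'\leq x''\leq0$ and $y',y''\in\mathcal O$, and let $(x,y)$ be the midpoint of $(x',y')$ and $(x'',y'')$. Let $U'$, $U''$ and $U$ solve \eqref{U} with the same Brownian motion, started at $x'$, $x''$ and $x$. Then $U'\leq U''$. Put
\[M=\tfrac12(U'+U''),\qquad T=\inf\{s\geq0:M_s=0\}.\]
The noise cancels in $M-U$. On $[0,T]$ we have $M\leq0$, so \eqref{spread} yields
\[\frac{d}{ds}(M_s-U_s)=\mu^2\left(\frac{p(U'_s)+p(U''_s)}2-p(U_s)\right)\geq\mu^2\big(p(M_s)-p(U_s)\big).\]
Since $p$ is Lipschitz and $M_0=U_0$, Gronwall's inequality shows that $U\leq M$ on $[0,T]$.

Let $\sigma=T\wedge t$. By the strong Markov property,
\[w_t(x',y')+w_t(x'',y'')-2w_t(x,y)=\E[\Delta],\]
where
\[\Delta=w_{t-\sigma}(U'_\sigma,y')+w_{t-\sigma}(U''_\sigma,y'')-2w_{t-\sigma}(U_\sigma,y).\]
We claim that $\Delta\geq0$.

On $\{T>t\}$ we have $\sigma=t$ and $M_t\leq0$. If $U''_t>0$, we use \eqref{fold} to replace $(U'_t,U''_t)$ by $(2M_t,0)$, which has the same mean. In either case both points then lie in $(-\infty,0]$, and the joint convexity of $w$ gives
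\[w(U'_t,y')+w(U''_t,y'')\geq2w(M_t,y)\geq2w(U_t,y).\]
On $\{T\leq t\}$ we have $U'_T=-U''_T\leq0$ and $U_T\leq0$. With $s=t-T$, the third, second and first facts give, in this order,
\[w_s(U'_T,y')+w_s(U''_T,y'')\geq w_s(0,y')+w_s(0,y'')\geq2w_s(0,y)\geq2w_s(U_T,y).\]
This proves the claim. Thus $w_t$ is midpoint convex, and since it is continuous, it is convex.
\end{proof}

\begin{lemma}\label{det}
Let $\lambda\geq\mu^2$, and let $\Psi^z$ solve \eqref{Psi} with $\Psi^z_0=z$. If $w$ is continuous, bounded and jointly convex on $(0,\infty)\times\mathcal O$, then so is $(z,y)\mapsto\E[w(\Psi^z_t,y)]$.
\end{lemma}

\begin{proof}
Let $(z,y)$ be the midpoint of $(z',y')$ and $(z'',y'')$. Drive $\Psi^{z'}$, $\Psi^{z''}$ and $\Psi^z$ by the same Brownian motion, and put $M=(\Psi^{z'}+\Psi^{z''})/2$. As $b$ is concave and locally Lipschitz, $N=\Psi^z-M$ satisfies
\[dN_t=(\gamma_tN_t+e_t)\,dt+2\mu N_t\,dB_t,\qquad N_0=0,\]
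where $e\geq0$ and $\gamma$ has locally bounded paths. Variation of constants gives $N\geq0$. A bounded convex function on $(0,\infty)$ is non-increasing, so
\[2w(\Psi^z_t,y)\leq2w(M_t,y)\leq w(\Psi^{z'}_t,y')+w(\Psi^{z''}_t,y'').\]
The result follows by taking expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The class $\K_a$ is closed under averages, finite minima and bounded pointwise limits. Moreover, $\K_0$ is a convex cone and $\K_a+\K_0\subseteq\K_a$.

By independence, the semigroup of $\Pi$ is $P_t=P^1_t\cdots P^n_t$, where $P^i_t$ acts on the variable $\pi_i$ only. Each $P^i_t$ preserves continuity. We show that $P^i_tf\in\K_a$ whenever $f\in\K_a$ is continuous.

Concavity in $\pi_i$ follows from Proposition~\ref{fixed} with $n=1$. If $i\in S$, symmetry in $\pi_i$ is preserved since the drift in \eqref{U} is odd. Concavity and symmetry in the other variables are preserved under averaging, and so is (iii) if $i\notin S\cup R$. For $i\in S\cup R$, let $y=(z_j)_{j\in(S\cup R)\setminus\{i\}}$. If $i\in R$, then (iii) follows from Lemma~\ref{det} with $w=\ell_a-f$. If $i\in S$, it follows from Lemma~\ref{key} with $x=z_i$, the constant $a_i$ and
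\[F=\sum_{j\in S\setminus\{i\}}a_j\pi_j-f,\]
for which $w_t=\ell_a-P^i_tf$. Thus $P_t$ preserves the continuous elements of $\K_a$, and likewise those of $\K_0$.

Let $V_m$ be the infimum of $J(\cdot,\tau)$ over stopping times with values in $\{k2^{-m}:0\leq k\leq m2^m\}$. By backward induction, $V_m$ is obtained from $g$ by $m2^m$ applications of the map
\[f\mapsto g\wedge\left(P_{2^{-m}}f+\int_0^{2^{-m}}P_sh\,ds\right).\]
Hence $V_m\in\K_a$. Every bounded stopping time is a decreasing limit of such discrete ones, so continuity of $g$ and of the paths of $\Pi$ gives $V_m\downarrow V$. Therefore $V\in\K_a$.
\end{proof}

\subsection{Sharpness}
\label{sharp}

The symmetry condition (ii) cannot be left out.

\begin{proposition}
Let $n=2$, $\Sigma=I$, $S=\{1,2\}$, $g=\pi_1\wedge\pi_2$ and $h=0$. Then $g$ satisfies {\rm(i)} and {\rm(iii)} with $a=(1,1)$, but $V$ violates {\rm(iii)} for every $a$.
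\end{proposition}

\begin{proof}
The function $g$ is concave, and $\pi_1+\pi_2-g=p(z_1)\vee p(z_2)$ is convex for $z\leq0$. The process $\Pi^1\Pi^2$ is a martingale, $g\geq\pi_1\pi_2$, and $\Pi_t\to Y_0$ as $t\to\infty$. Hence $V=\pi_1\pi_2$. At $z=0$, the Hessian of $\ell_a-V$ with respect to $z$ has diagonal entries $0$ and off-diagonal entries $-1/16$. It is therefore indefinite at and near this point.
\end{proof}

The remaining results rest on computing the gain from waiting at a small kink of the penalty. In the next lemma $\Sigma$ is arbitrary.

\begin{lemma}\label{kink}
Let $H$ and $f$ be continuous functions on the state space of $\xi$, with $H>0$. Assume that $f=f_0-\vert k\vert$ near the starting point $\xi_0$, where $f_0$ and $k$ are $C^2$, $k(\xi_0)=0$ and $q:=\A(k^2)(\xi_0)>0$. Put
\[G_\delta(\tau)=\E\left[\delta\big(f(\xi_0)-f(\xi_\tau)\big)-\int_0^\tau H(\xi_t)\,dt\right].\]
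Then
\[\lim_{\delta\downarrow0}\delta^{-2}\sup_\tau G_\delta(\tau)=\frac{q}{4H(\xi_0)}.\]
\end{lemma}

Note that $q$ is the initial rate of the quadratic variation of $k(\xi)$.

\begin{proof}
Fix numbers $0<m_-<q/H(\xi_0)<m_+$. Choose a closed ball around $\xi_0$ on which $f=f_0-\vert k\vert$ and $m_-\leq\A(k^2)/H\leq m_+$, and let $\eta$ be its exit time. Below, $C$ does not depend on $\delta$ or $\tau$. For bounded $\tau$, put
\[\sigma=\tau\wedge\eta,\qquad Q=\E\int_0^\sigma H(\xi_t)\,dt,\]
so that $\E[\sigma]\leq CQ$. Dynkin's formula, applied to $\vert\xi-\xi_0\vert^2$, to $k^2$ and to $f_0$, gives
\begin{gather*}
\P(\eta\leq\tau)\leq CQ,\qquad m_-Q\leq\E[k(\xi_\sigma)^2]\leq m_+Q,\\
\big\vert G_\delta(\sigma)-\delta\,\E\vert k(\xi_\sigma)\vert+Q\big\vert\leq C\delta Q.
\end{gather*}
Since $f$ is bounded and $H>0$, we have $G_\delta(\tau)\leq G_\delta(\sigma)+C\delta\P(\eta\leq\tau)$. For small $\delta$, the Cauchy--Schwarz inequality thus yields
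\[G_\delta(\tau)\leq\delta\sqrt{m_+Q}-(1-C\delta)Q\leq\frac{\delta^2m_+}{4(1-C\delta)}.\]

For the lower bound, let $\rho$ be the first time that $\vert k(\xi)\vert=r:=\delta m_-/2$, and take $\tau=\rho\wedge\eta\wedge t$. Then $Q\leq r^2/m_-$ for every $t$. Letting $t\to\infty$, we see that $\rho\wedge\eta$ is finite and that $\P(\eta\leq\rho)\leq C\delta^2$. Consequently,
\[\sup_\tau G_\delta(\tau)\geq\delta r(1-C\delta^2)-(1+C\delta)\frac{r^2}{m_-}=\frac{\delta^2m_-}4+O(\delta^3).\]
Since $m_\pm$ can be taken arbitrarily close to $q/H(\xi_0)$, the result follows.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{corr}]
Suppose that \eqref{M} fails for the pair $(1,2)$, and choose $s\in\{-1,1\}$ with $sK_{12}<0$. If the two indices lie in the same block, then $K_{12}>0$ and $s=-1$. In all cases, therefore,
\[g_\delta(\pi)=2+s\pi_1\pi_2-\delta\vert\pi_2-\tfrac12\vert,\qquad0<\delta\leq1,\]
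is $\B$-concave. It is also non-negative and Lipschitz. Let $V_\delta$ be the corresponding cost function with $h=c$.

By Dynkin's formula, $g_\delta-V_\delta=\sup_\tau G_\delta(\tau)$ with $f=-\vert\pi_2-\frac12\vert$ and $H=c+s\A(\pi_1\pi_2)$, where $\pi$ is viewed as a function of $\xi$. The function $H$ is positive for large $c$. Start at $\pi_1=u$, $\pi_2=1/2$, with the other coordinates fixed. Since $\Gamma_0$ is diagonal, \eqref{filter} gives $q=K_{22}/16$ and
\[H(\xi_0)=H_0(u):=c+s\left(\frac{\lambda_1(1-u)+\lambda_2u}2+\frac{K_{12}u(1-u)}4\right).\]
If every $V_\delta$ were concave in $\pi_1$, then $g_\delta-V_\delta$ would be convex in $u$. By Lemma~\ref{kink}, $1/H_0$ would then be convex. However, $H_0''=-sK_{12}/2>0$, and $H_0'$ does not depend on $c$, so
\[(1/H_0)''=\frac{2(H_0')^2-H_0H_0''}{H_0^3}<0\]
for large $c$. This is a contradiction.
\end{proof}

Finally, we show that the log-odds are the optimal scale for testing. Let $\zeta$ be a $C^2$ function on $(-\infty,0]$ with $\zeta'>0$, and call $\zeta(p^{-1}(\pi_i))$ the $\zeta$-coordinates on $(0,1/2]^n$. If $\zeta$ is concave, then $\zeta^{-1}$ is convex. In that case, a function which is non-decreasing and convex in the log-odds is also convex in the $\zeta$-coordinates, so the latter property is the weaker one.

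\begin{theorem}\label{scale}
Let $n=2$, $\Sigma=I$, $\lambda_i=0$ and $\mu_i=1$. Assume that $\ell_a-V$ is convex in the $\zeta$-coordinates whenever $h\geq0$ is constant, $g$ satisfies {\rm(i)} and {\rm(ii)} with $S=\{1,2\}$, and $\ell_a-g$ is non-decreasing and convex in the $\zeta$-coordinates. Then $\zeta$ is concave.
\end{theorem}

Since $p$ is strictly convex on $(-\infty,0]$, the choice $\zeta=p$ is excluded. Thus joint concavity in $\pi$ is not preserved, even for symmetric penalties.

\begin{proof}
First take $g=\pi_1\wedge(1-\pi_1)$, $a=(1,0)$ and $h=0$. Then $V=0$, so $p\circ\zeta^{-1}$ is convex, that is, $p''\zeta'\geq p'\zeta''$. As $p''(0)=0$, we obtain $\zeta''(0)\leq0$. Let
\[v(z)=\big(\zeta'(\zeta^{-1}(z))\big)^2,\]
and note that $v'(\zeta(x))=2\zeta''(x)$. It suffices to prove that $v$ is convex, for then $\zeta''\leq\zeta''(0)\leq0$.

In the rest of the proof, $z_1$ and $z_2$ denote the $\zeta$-coordinates. Fix $z_0$ and $\varepsilon>0$ such that $[z_0-\varepsilon,z_0+\varepsilon]$ lies in the interior of the range of $\zeta$. Put
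\[r=\max\{z_1+z_2-2z_0,\ 2(z_1-z_0)-\varepsilon,\ 2(z_2-z_0)-\varepsilon\},\qquad w=2(e^{Nr}-1)^+.\]
Then $w$ is non-decreasing and convex in $z$. It does not depend on $z_i$ in the region $z_i\leq z_0-\varepsilon/2$. The condition $z_i\geq z_0-\varepsilon$ defines a compact interval of $\pi_i$, on which $e^{Nz_i}$ and $e^{2Nz_i}$ are convex in $\pi_i$ if $N$ is large. For such $N$, the function $w$ is convex and Lipschitz in each $\pi_i$ on $[0,1/2]^2$.

Let $a_1=a_2$ be a Lipschitz constant of $w$. Define $g=\ell_a-w$ on $[0,1/2]^2$, and extend $g$ by symmetry. Since $g$ is concave and non-decreasing in each variable on $[0,1/2]^2$, the extension is unilaterally concave. Let $V_\delta$ be the cost function for the penalty $\delta g$ and $h=1$. By assumption, $\delta\ell_a-V_\delta$ is convex in $z$.

Consider the segment $z=(z_0+u,z_0-u)$, $\vert u\vert<\varepsilon/2$. There $w=0$, so $\delta g-V_\delta=\delta\ell_a-V_\delta$ is convex in $u$. Near the segment, $g=\ell_a-k-\vert k\vert$ with $k=e^{N(z_1+z_2-2z_0)}-1$. Lemma~\ref{kink} and \eqref{U} show that
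\[\delta^{-2}(\delta g-V_\delta)\to\frac{N^2}4\big(v(z_0+u)+v(z_0-u)\big).\]
The limit is even and convex in $u$, so $v(z_0+u)+v(z_0-u)\geq2v(z_0)$ for small $u$. Since $z_0$ is arbitrary and $v$ is continuous, $v$ is convex.
\end{proof}

\section{Applications to sequential testing}
\label{4}

Let $\Sigma=I$, $\lambda_i=0$ for all $i$, $h=c>0$ and $S=\{1,\dots,n\}$. Write $x_i=p^{-1}(\pi_i)$ for the log-odds. The following result covers (ST1), and it covers (ST2) and (ST3) with $a_i=1$.

\begin{proposition}\label{test}
Assume that $g$ is concave, satisfies {\rm(ii)}, and is $a_i$-Lipschitz in $\pi_i$ for each $i$. Then $\ell_a-V$ is jointly convex in $x$ on $(-\infty,0]^n$. Moreover,
\[x\mapsto V(p(x_1),\dots,p(x_n))-\frac1{12\sqrt3}\sum_{i=1}^na_ix_i^2\]
is concave on $\R^n$.
\end{proposition}

\begin{proof}
The function $\ell_a-g$ is convex and non-decreasing in $\pi$, and $p$ is convex on $(-\infty,0]$. Hence $g\in\K_a$, and Theorem~\ref{main} gives the first claim.

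Since $\max p''=1/(6\sqrt3)$, the function $x_i^2/(12\sqrt3)-p(x_i)$ is convex. The displayed function is therefore concave on $(-\infty,0]^n$. By (i) and (ii), it is non-decreasing in each variable there, and it is even in each variable. It is thus the composition of a non-decreasing concave function with the concave maps $x_i\mapsto-\vert x_i\vert$.
\end{proof}

\subsection{(ST1)}

For a decision $d\in\{0,1\}^n$, let
\[\D_d=\Big\{\pi\in(0,1)^n:V(\pi)=\sum_ia_i\vert\pi_i-d_i\vert\Big\}\]
be the set where it is optimal to stop and declare $Y_0=d$. The union of these sets is $\D\cap(0,1)^n$.

\begin{proposition}\label{accept}
For all $n$, $\mu_i$, $a_i$ and $c$, each $\D_d$ is convex in the log-odds. For each prior in $(0,1)^n$ and each $t$, the set of values of $X_t$ for which $\Pi_t\in\D_d$ is convex.
\end{proposition}

\begin{proof}
By symmetry we may take $d=0$. We have $V\leq g\leq\ell_a$, and the second inequality is strict if some $\pi_i>1/2$. Hence $\D_0=\{\pi\in(0,1/2]^n:\ell_a-V\leq0\}$, which is convex in $x$ by Proposition~\ref{test}. The log-odds at time $t$ equal $x_i+\mu_iX^i_t-\mu_i^2t/2$, and this is an affine function of $X_t$.
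\end{proof}

For $n=2$, the boundary of $\D_0$ is shown in \cite[Proposition 4.2]{EW} to be the graph of a non-increasing, upper semi-continuous function. By Proposition~\ref{accept}, this function is concave when both variables are expressed in log-odds.

\subsection{(ST2) and (ST3)}

In both problems, Proposition~\ref{test} bounds the Hessian of $V$ in the log-odds from above by $1/(6\sqrt3)$ times the identity, independently of all parameters. In (ST3) we have $g\leq\sum_i\pi_i\wedge(1-\pi_i)$, so the proof of Proposition~\ref{accept} applies without change. It shows that the set where it is optimal to stop both observations at once and declare $d$ is convex in the log-odds. We do not know whether the acceptance regions in (ST2) are convex.

\section{An application to quickest detection}
\label{5}

For (QD1) with $n=2$, it is shown in \cite[Proposition 5.1]{EW} that the stopping boundary is monotone. We add a convexity property in terms of the odds $\phi_i=\pi_i/(1-\pi_i)$. Part (a) below uses Theorem~\ref{main}, and its exponent does not depend on $n$. Part (b) holds for all parameters and needs only the classical fact that the risk of a fixed rule is linear in the prior.

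\begin{proposition}
Consider {\rm(QD1)} with $n\geq2$.
\begin{itemize}
\item[(a)] If $\lambda_i\geq\mu_i^2$ for all $i$, then $g-V$ is jointly convex in $(\phi_1^2,\dots,\phi_n^2)$, and $\D\cap(0,1)^n$ is convex in these coordinates.
\item[(b)] For all parameters, $\D\cap(0,1)^n$ is convex in $(\phi_1^{n-1},\dots,\phi_n^{n-1})$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\Lambda=\sum_i\lambda_i$. The process $g(\Pi)$ has drift $-\Lambda g(\Pi)$. Hence $V-g$ is the cost function with terminal penalty $0$ and running penalty
\[\tilde h=c-(c+\Lambda)g,\]
and it is bounded below by $-1$. The function $\tilde h$ is affine in each $\pi_i$. With $z_i=\phi_i^2$, the function $g=\exp\{-\sum_i\log(1+\sqrt{z_i})\}$ is convex in $z$. Thus $\tilde h\in\K_0$ for $S=\emptyset$ and $R=\{1,\dots,n\}$. By Theorem~\ref{main}, $g-V$ is convex in $z$, and so is the set $\{g-V\leq0\}$.

(b) Fix a bounded stopping time $\tau$ which is not almost surely zero. We have
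\[J(\pi,\tau)=\P_\pi(Y_\tau=0)+c\,\E_\pi\int_0^\tau\max_iY^i_t\,dt.\]
Conditioning on $Y_0$ gives
\[\frac{J(\pi,\tau)-g(\pi)}{g(\pi)}=Q_\tau(\phi):=\sum_{A\subseteq\{1,\dots,n\}}c_A\phi^A,\qquad\phi^A=\prod_{i\in A}\phi_i,\]
where $c_A=c\,\E_{1_A}[\tau]>0$ for $A\neq\emptyset$. The set $\D\cap(0,1)^n$ is the intersection of the sets $\{Q_\tau\geq0\}$.

Let $\alpha>n-1$, and consider $Q_\tau$ along a line with direction $u\neq0$ in the coordinates $z_i=\phi_i^\alpha$. With $v_i=u_i/(\alpha z_i)$, its first two derivatives are
\[\sum_Ac_A\phi^A\sum_{i\in A}v_i\qquad\text{and}\qquad\sum_Ac_A\phi^A\Bigg(\Big(\sum_{i\in A}v_i\Big)^2-\alpha\sum_{i\in A}v_i^2\Bigg).\]
If the first derivative vanishes, then $v$ has entries of both signs. There are then at most $n-1$ entries of each sign, so $(\sum_{i\in A}v_i)^2\leq(n-1)\sum_{i\in A}v_i^2$ for every $A$, and the second derivative is negative. Hence $Q_\tau$ has no interior minimum on any segment, and $\{Q_\tau\geq0\}$ is convex in $z$. This set is closed in $(0,\infty)^n$, and power means are continuous in the exponent, so we may let $\alpha\downarrow n-1$.
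\end{proof}

We make no claim of convexity for the stopping regions in the other two detection problems of \cite{EW}.

\end{document}
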